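# GENERIC OPTIMALITY CONDITIONS IN NONLINEAR PROGRAMMING WITHOUT SARD'S THEOREM

Claude

*Autonomous unpublished manuscript*

An inequality-constrained program in $R^n$ with $C^2$ data is perturbed by tilting the objective and shifting the right-hand sides. We give an elementary proof that, for almost every perturbation, each local minimizer has a unique multiplier vector and satisfies the strong second-order conditions. This contains the main theorem of Spingarn and Rockafellar, who needed $C^n$ constraints to obtain the multipliers. The proof uses Taylor's formula, a dimension count, and the lemmas of Fatou and Farkas.

*Key words:* Nonlinear programming, generic optimality conditions, optimal value function.

**1. The motivation behind a new proof.** Local theory in nonlinear programming commonly rests on three hypotheses about a minimizer: independent active gradients, positive multipliers for the active constraints, and a Lagrangian Hessian that is positive definite on the tangent space. Spingarn and Rockafellar [8] justified these hypotheses by studying the family

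$$
\begin{aligned}&\text{minimize } f(x)-v\cdot x \text{ over } x\in R^n\\ &\text{subject to } g_i(x)\leqslant u_i \text{ for } i\in I=\{1,\dots,m\}.\end{aligned} \tag{$Q(v,u)$}
$$

For $C^2$ data and almost every $(v,u)$, they proved that all three hold at each local minimizer possessing multipliers [8, Theorem 2]. When the $g_i$ are also of class $C^n$, they showed that the existence of multipliers need not be assumed [8, Corollary].

Their argument uses Sard's theorem twice. The first use gives a constraint qualification, and hence multipliers. It needs the difficult case of the theorem, for maps into a space of lower dimension. The second use makes the Jacobian of a reparameterized Kuhn–Tucker system nonsingular. The conclusion is then extracted from that block matrix with the help of the second-order necessary conditions. Fujiwara [6] gave a geometric treatment through Morse functions on manifolds with boundary. Drusvyatskiy, Ioffe and Lewis [5] treated nonsmooth problems through a Sard theorem for set-valued maps, under the assumption of semi-algebraic data.

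The proof below works with the optimal value instead. This value is concave in $v$ and nonincreasing in $u$, so a certain difference quotient of it is nonnegative. Fatou's lemma shows that the quotient can tend to infinity only on a set of measure zero. Testing the quotient along parabolas gives one inequality, which supplies both the multipliers and the definiteness of the Hessian. The other two hypotheses come from counting dimensions.

Sard's theorem, the block Jacobian, the implicit function theorem and the theory of necessary conditions are all avoided. Since no derivative beyond the second appears, the full conclusion holds for $C^2$ data in every dimension. We have not found this strengthening in the literature.

Several ingredients have precedents. The idea that monotonicity in $u$ yields multipliers for almost all right-hand sides is Clarke's [4]. Bolte, Daniilidis and Lewis [3, Proposition 8] obtain generic quadratic growth, for linear objectives on a compact convex set, by applying Alexandrov's theorem to the optimal value. Parabolic variations are standard in second-order theory; see Ben-Tal [2]. The use of Fatou's lemma on difference quotients comes from the classical theory of monotone functions. Dimension arguments for strict complementarity appear in [1], [5] and [7], and the map $\Phi$ in §2 is the map of [8] without its reparameterization. What we add is the single quotient (3.4), and the observation that it and the dimension count suffice for the whole theorem.

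Throughout, $g=(g_1,\dots,g_m)$, inequalities between vectors are componentwise, and measure means Lebesgue measure.

**2. First-order conditions.** Let $x$ be feasible for $(Q(v,u))$, and put $I(u,x)=\{i\in I: g_i(x)=u_i\}$. A *multiplier vector* for $x$ is a nonnegative solution $y\in R^m$ of the equations

$$
\nabla f(x)+\sum_I y_i\nabla g_i(x)=v,\qquad y_i=0\ \text{ for } i\notin I(u,x). \tag{KT}
$$

There is at most one such vector if

$$
\text{the gradients } \nabla g_i(x),\ i\in I(u,x), \text{ are linearly independent.} \tag{CQ}
$$

THEOREM 1. *Let $f$ and $g$ be of class $C^2$. For almost every $(v,u)$, whenever a feasible point $x$ of $(Q(v,u))$ has a multiplier vector $y$, condition (CQ) holds and $y_i>0$ for all $i\in I(u,x)$.*

The only tool needed is that a $C^1$ map from $R^d$ to $R^{d+1}$ has an image of measure zero. To see this, cut a unit cube into $k^d$ equal subcubes. The map is Lipschitz on the cube, so it sends each piece into a cube of side $C/k$. These cubes have total volume $C^{d+1}/k$, which tends to $0$.

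PROOF OF THEOREM 1. Define a $C^1$ map on $R^n\times R^m\times R^m$ by

$$
\Phi(x,y,s)=\Big(\nabla f(x)+\sum_I y_i\nabla g_i(x),\ \ g(x)+s\Big).
$$

Let $D$ be the set where at least $m+1$ of the $2m$ components of $(y,s)$ vanish. It is a finite union of subspaces of dimension $n+m-1$, so $\Phi(D)$ has measure zero.

Take $(v,u)\notin\Phi(D)$, a feasible $x$, and a solution $y$ of (KT) whose components may have *any sign*. With $s=u-g(x)$ we have $\Phi(x,y,s)=(v,u)$, so $(x,y,s)\notin D$. Each of the $m$ pairs $(y_i,s_i)$ contains a zero, and therefore none contains two. Thus $y_i\neq0$ for every $i\in I(u,x)$.

If (CQ) failed, we would have $\sum_I c_i\nabla g_i(x)=0$ for some $c$ vanishing off $I(u,x)$ and having a component $c_j\ne0$. Then $y-(y_j/c_j)c$ would solve (KT) and vanish at the active index $j$, which has just been excluded. ∎

**3. Second-order conditions.** Write $H(x,y)=\nabla^2f(x)+\sum_I y_i\nabla^2g_i(x)$. As in [8], a feasible $x$ and a multiplier vector $y$ satisfy the *strong second-order conditions* if (CQ) holds, $y_i>0$ for all $i\in I(u,x)$, and

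$$
z\cdot H(x,y)z>0\quad\text{whenever } z\ne0 \text{ and } \nabla g_i(x)\cdot z=0 \text{ for all } i\in I(u,x). \tag{3.1}
$$

THEOREM 2. *Let $f$ and $g$ be of class $C^2$. For almost every $(v,u)\in R^n\times R^m$, each local minimizer $x$ of $(Q(v,u))$ has exactly one multiplier vector $y$, and $x$ and $y$ satisfy the strong second-order conditions.*

This contains both Theorem 2 and the Corollary of [8]. (That corollary is deduced from that theorem, so it presupposes $C^2$ data also when $n=1$.)

We neither use nor reprove the auxiliary result [8, Theorem 1], which gives (CQ) at *all feasible points* for almost every $u$. For $C^2$ data and $n\geqslant3$ that assertion is false: take as the only constraint Whitney's $C^{n-1}$ function on $R^n$ whose critical values contain an interval [9]. The saving in our proof comes from using minimality at the outset, in the following form.

LEMMA. *Let $f$ and $g$ be of class $C^2$. For almost every $(v,u)$, the following holds at each local minimizer $x$ of $(Q(v,u))$. If $z,q\in R^n$ satisfy*

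$$
\nabla g_i(x)\cdot z=0,\qquad \nabla g_i(x)\cdot q+z\cdot\nabla^2g_i(x)z\leqslant0\qquad\text{for all } i\in I(u,x), \tag{3.2}
$$

*then the number*

$$
A(z,q)=(\nabla f(x)-v)\cdot q+z\cdot\nabla^2f(x)z
$$

*is nonnegative, and it is positive if $z\neq0$.*

We first deduce the theorem. Recall Farkas' lemma: given vectors $b,b_1,\dots,b_k$ in $R^n$, if $b\cdot q\geqslant0$ whenever all $b_i\cdot q\leqslant0$, then $b+\sum y_ib_i=0$ for some numbers $y_i\geqslant0$.

PROOF OF THEOREM 2. Take $(v,u)$ outside the exceptional sets of theorem 1 and the lemma, and let $x$ be a local minimizer. The case $z=0$ of the lemma says that $(\nabla f(x)-v)\cdot q\geqslant0$ whenever $\nabla g_i(x)\cdot q\leqslant0$ for all active $i$. Farkas' lemma therefore gives a multiplier vector $y$. By theorem 1, its active components are positive and (CQ) holds. In particular, $y$ is unique.

Now let $z$ be as in (3.1). By (CQ), we can choose $q$ so that all the inequalities in (3.2) are equations. Then (KT) and the lemma give

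$$
z\cdot H(x,y)z=z\cdot\nabla^2f(x)z-\sum_I y_i\nabla g_i(x)\cdot q=A(z,q)>0. \qquad∎
$$

PROOF OF THE LEMMA. *The exceptional set.* Let $B\subset R^n$ be an open ball with rational center and radius, let $N$ be an integer, and let $a$ be one of the $n$ coordinate vectors. With $\inf\emptyset=+\infty$, put

$$
p(v,u)=\min\Big\{N,\ \inf\{f(x')-v\cdot x' : x'\in B,\ g(x')<u\}\Big\}. \tag{3.3}
$$

This function is locally bounded, concave in $v$, and nonincreasing in $u$. It is measurable, because each set $\{p<c\}$ is open. For $t>0$ and $e=(1,\dots,1)\in R^m$, define

$$
\Delta_t(v,u)=\frac{2p(v,u)-p(v+ta,\,u+t^2e)-p(v-ta,\,u+t^2e)}{t^2}. \tag{3.4}
$$

The two subtracted terms add up to at most $2p(v,u+t^2e)\leqslant2p(v,u)$, so $\Delta_t\geqslant0$.

Let $\varphi\geqslant0$ be a smooth function of $(v,u)$ with compact support. Translating the variables of integration gives

$$
\int\varphi\,\Delta_t=\int p(v,u)\,\frac{2\varphi(v,u)-\varphi(v-ta,\,u-t^2e)-\varphi(v+ta,\,u-t^2e)}{t^2}\,dv\,du .
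$$

For $0<t\leqslant1$, the last fraction vanishes outside a fixed compact set. It is uniformly bounded by Taylor's formula, since the terms of order $t$ cancel. The integrals are therefore bounded, and Fatou's lemma gives $\int\varphi\,\liminf_k\Delta_{1/k}<\infty$. As $\varphi$ is arbitrary,

$$
\liminf_{k\to\infty}\Delta_{1/k}(v,u)<\infty \tag{3.5}
$$

almost everywhere. There are only countably many triples $(B,N,a)$, so almost every $(v,u)$ satisfies (3.5) for all of them. Fix such a $(v,u)$.

*The test along parabolas.* Let $x$ be a local minimizer. Choose $B$ containing $x$ so that $x$ is optimal among the feasible points in $B$, and choose $N\geqslant f(x)-v\cdot x$. Then

$$
p(v,u)\geqslant f(x)-v\cdot x. \tag{3.6}
$$

For this $B$ and $N$, let $C_a$ denote the finite lower limit in (3.5).

Given $z$ and $q$ satisfying (3.2), put $x_t=x+tz+\tfrac12t^2q$. For active $i$, Taylor's formula gives $g_i(x_{\pm t})\leqslant u_i+o(t^2)$, while $g_i(x)<u_i$ for the other $i$. Hence $x_{\pm t}\in B$ and $g(x_{\pm t})<u+t^2e$ for all small $t>0$. Using these two points in (3.3), we obtain

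$$
\begin{aligned}
p(v+ta,\,u+t^2e)+p(v-ta,\,u+t^2e)
&\leqslant f(x_t)+f(x_{-t})-v\cdot(x_t+x_{-t})-ta\cdot(x_t-x_{-t})\\
&=2\big(f(x)-v\cdot x\big)+t^2\big(A(z,q)-2a\cdot z\big)+o(t^2).
\end{aligned}
$$

Together with (3.4) and (3.6), this yields $2a\cdot z-A(z,q)\leqslant C_a$.

The constant $C_a$ does not depend on $(z,q)$, and $(\lambda z,\lambda^2q)$ also satisfies (3.2) for every real $\lambda$. Therefore

$$
2\lambda\,a\cdot z-\lambda^2A(z,q)\leqslant C_a\qquad\text{for all }\lambda\in R .
$$

This forces $A(z,q)\geqslant0$. If $A(z,q)=0$, it forces $a\cdot z=0$ for every coordinate vector $a$, and so $z=0$. ∎
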